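# Attainable Correlations for Gaussian Copula Mixtures with Mixed-Type Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of Gaussian copulas are used as nonparametric models for the dependence among mixed-type responses. We ask whether they can reproduce every correlation matrix that the marginals permit. In each dimension $m\ge3$, we prove that they can if and only if the marginals are all normal or all fair binary. We then study the largest fraction of an arbitrary feasible correlation matrix that a mixture can reproduce. For a common bounded symmetric marginal, this fraction decreases with $m$ to exactly the variance divided by the squared half-range. For Spearman's rho the sharp dimension-free constant is therefore $1/3$, whereas a single Gaussian copula achieves only the order $m^{-1/3}$. Normal and fair binary responses lose nothing separately, yet together they give a fraction asymptotic to $\pi/(2\log^2m)$. Any asymmetric marginal forces polynomial decay, and we identify the exponent. The proofs combine a rearrangement argument, Müntz's theorem, and Grothendieck's inequality.

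## 1. Introduction

### 1.1 Background and Motivation

Responses of different types are commonly modeled by choosing a marginal distribution for each and joining the marginals with a copula. For $m$ responses whose dependence changes with a covariate $t$, Jeong and Jeong (2026) proposed the copula

$$
C(\cdot\,;t)=\sum_{h=1}^\infty\pi_h(t)\,C_G(\cdot\,;\mathbf R_h),\qquad t\in\mathcal T,\tag{1}
$$

where $C_G(\cdot\,;\mathbf R)$ is the Gaussian copula with correlation matrix $\mathbf R$. They proved that (1) approximates kernel mixtures of Gaussian copulas uniformly in $t$. Their motivation came from the pairwise residual correlations of eight health outcomes, of which six are binary, one is ordinal, and one is continuous.

This motivation raises a question that their approximation theorems do not address. If some joint distribution with the given marginals has correlation matrix $\boldsymbol\Gamma$, does a mixture of Gaussian copulas with those marginals also have correlation matrix $\boldsymbol\Gamma$?

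A positive answer is plausible. Only $m(m-1)/2$ numbers must be matched, and the mixing distribution is infinite-dimensional. The answer is positive for $m=2$, for normal marginals, and for fair binary marginals, meaning those with two equally likely values. We show that these are the only such cases, and we quantify the loss in the others.

### 1.2 Contributions

Matching correlations with a single Gaussian copula is known as the NORTA method (Cario and Nelson, 1997). It misses some feasible matrices for uniform marginals, and simulations indicate that failures become common as $m$ grows (Ghosh and Henderson, 2002, 2003). A recent preprint gives volume comparisons of this kind for Kendall's tau (arXiv:2612.47577). These results do not cover mixtures, because mixing replaces the attainable set by its convex hull. Mixtures of Gaussian copulas are known not to be dense among all copulas, since they are radially symmetric (Khaled and Kohn, 2017). For symmetric marginals, however, radial symmetry places no restriction on the correlation matrix.

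A second line of work asks which matrices are feasible under any copula. Every correlation matrix is a Spearman matrix exactly when $m\le9$ (Devroye and Letac, 2015; Wang et al., 2019; Wang and Zhang, 2026). Wang and Zhang measure the remaining gap by shrinkage toward the identity, and we adopt that measure for a different pair of sets. The closest positive result uses only rank-one Gaussian copulas: with a common symmetric marginal, their mixtures attain every correlation matrix of fair binary variables (Huber and Marić, 2015; Hofert and Koike, 2019).

To our knowledge, the set attained by all Gaussian copula mixtures has not been compared with the feasible set. We make this comparison in four steps. Theorem 1 characterizes equality of the two sets in every dimension, assuming only finite variances. Theorem 2 gives the sharp dimension-free constant for a bounded symmetric marginal. It shows that, in the worst case, all Gaussian copulas together do asymptotically no better than those of rank one. Theorem 3 gives the exact asymptotic cost of combining normal and fair binary responses. Theorem 4 treats asymmetric marginals and provides the single-copula benchmark.

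Section 2 defines the sets being compared and relates them to (1). Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses their scope. All proofs appear in the supplement that follows the references.

## 2. Framework

### 2.1 Marginal Distributions

All marginals are nondegenerate with finite variance, and we standardize them to have mean zero and variance one. In a regression model they are the marginals at a fixed value of the covariates. For a marginal $F$, expand $q_F=F^{-1}\circ\Phi$ in Hermite polynomials:

$$
q_F=\sum_{r\ge1}b_r(F)\frac{\mathrm{He}_r}{\sqrt{r!}},\qquad S(F)=\{r:b_r(F)\ne0\}.
$$

Here $\sum_rb_r(F)^2=1$ and $b_1(F)>0$. The marginal is normal exactly when $S(F)=\{1\}$, and symmetric exactly when $S(F)$ contains no even integer.

Let $\mathbf F=(F_1,\dots,F_m)$ and $q_k=q_{F_k}$. Under $C_G(\cdot\,;\mathbf R)$ the responses are $q_k(Z_k)$ with $\mathbf Z\sim\mathrm N_m(\mathbf 0,\mathbf R)$. By Mehler's formula, their correlation matrix $\Psi(\mathbf R)$ has off-diagonal entries $\psi_{jk}(R_{jk})$, where

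$$
\psi_{jk}(\rho)=\sum_{r\ge1}b_r(F_j)\,b_r(F_k)\,\rho^r.\tag{2}
$$

This function is continuous on $[-1,1]$ and satisfies $|\psi_{jk}(\rho)|\le|\rho|$. It is nondecreasing (Cario and Nelson, 1997), and hence strictly increasing by analyticity.

### 2.2 Attainable Correlation Matrices

Let $\mathcal Q^m$ be the set of all $m\times m$ correlation matrices, including singular ones. Let $\mathcal A(\mathbf F)$ be the set of correlation matrices of all joint distributions with marginals $\mathbf F$, and put

$$
\mathcal G(\mathbf F)=\Psi(\mathcal Q^m),\qquad\mathcal M(\mathbf F)=\operatorname{conv}\mathcal G(\mathbf F).
$$

Then $\mathcal G\subset\mathcal M\subset\mathcal A$. The set $\mathcal M$ is compact and consists of the matrices $\mathbb E\,\Psi(\mathbf R)$ for random $\mathbf R\in\mathcal Q^m$. It therefore covers finite, infinite, and kernel mixtures.

Write $\boldsymbol\Gamma^{[c]}=(1-c)\mathbf I+c\boldsymbol\Gamma$ for the result of multiplying every correlation by $c$. We define the *attainable fraction*

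$$
\kappa(\mathbf F)=\max\{c\in[0,1]:\boldsymbol\Gamma^{[c]}\in\mathcal M(\mathbf F)\text{ for all }\boldsymbol\Gamma\in\mathcal A(\mathbf F)\}.
$$

Every smaller $c\ge0$ also qualifies, since $\mathcal A$ is convex and contains $\mathbf I$. By separation of convex sets, $\kappa(\mathbf F)$ is the best constant in the Grothendieck-type inequality

$$
\max_{\mathbf R\in\mathcal Q^m}\sum_{j<k}a_{jk}\psi_{jk}(R_{jk})\ \ge\ \kappa(\mathbf F)\sup_{\boldsymbol\Gamma\in\mathcal A(\mathbf F)}\sum_{j<k}a_{jk}\Gamma_{jk}\qquad\text{for all real }a_{jk}.\tag{3}
$$

For a finite family $\mathcal F$ of marginals, let $\kappa_m(\mathcal F)$ be the minimum of $\kappa(\mathbf F)$ over $\mathbf F\in\mathcal F^m$. It is nonincreasing in $m$. We write $\kappa_m(F)$ when $\mathcal F=\{F\}$, and we define $\kappa_m^G$ in the same way with $\mathcal G$ in place of $\mathcal M$.

Upper bounds on $\kappa$ restrict (1) at each value of the covariates. Lower bounds also carry over to (1), although its atoms cannot vary with $t$.

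**Proposition 1.** *Let $\mathcal T\subset\mathbb R$ be compact, and let $\mathbf F_t$ be marginals whose quantile functions are continuous in $t$ as elements of $L^2[0,1]$. Let $t\mapsto\boldsymbol\Gamma(t)\in\mathcal A(\mathbf F_t)$ be continuous, and let $0\le c<\inf_t\kappa(\mathbf F_t)$. Then there are finitely many positive definite $\mathbf R_h$ and continuous weights $\pi_h$ such that (1), with marginals $\mathbf F_t$, has correlation matrix $\boldsymbol\Gamma(t)^{[c]}$ for every $t$.*

## 3. Attainability via Mixtures of Gaussian Copulas

### 3.1 Exact Attainability

We first determine when nothing is lost. The marginals may differ from one another and may be continuous, discrete, or neither.

**Theorem 1.** *Let $m\ge3$. Then $\mathcal M(\mathbf F)=\mathcal A(\mathbf F)$ if and only if $F_1,\dots,F_m$ are all normal or all fair binary.*

Thus, whenever three or more responses are of mixed type, some feasible correlation matrix lies at positive distance from everything that (1) can produce. Additional components or a different prior cannot remove this gap. The theorem also shows that NORTA fails for every choice of marginals outside the two listed cases.

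### 3.2 A Common Symmetric Marginal

We next ask whether the loss stays bounded as the dimension grows.

**Theorem 2.** *Let $F$ be symmetric, and let $B\in[1,\infty]$ be the essential supremum of $|Y|$ for $Y\sim F$.*

*(i) If $\sum_{r\in S(F)}1/r=\infty$, then*
$$
\kappa_m(F)\downarrow B^{-2}\qquad\text{as }m\to\infty.
$$

*(ii) The series in (i) diverges whenever $F$ is bounded. More generally, it diverges whenever $q_F$ has polynomial growth and is not a polynomial.*

*(iii) If the series converges, then $\inf_m\kappa_m(F)>0$.*

The standardized uniform distribution has $B^2=3$. Writing $\rho^S_{jk}(C)$ for Spearman's rho of the pair $(j,k)$ under a copula $C$, we obtain from (3) that

$$
\sup_C\sum_{j<k}a_{jk}\,\rho^S_{jk}(C)\ \le\ 3\max_{\mathbf R\in\mathcal Q^m}\sum_{j<k}a_{jk}\,\frac6\pi\arcsin\frac{R_{jk}}2,
$$

and no constant smaller than 3 works in all dimensions. This is so even though every Spearman matrix lies within $0.02$, entry by entry, of the Spearman matrix of a Gaussian copula (Hofert and Koike, 2019, Remark 3).

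The lower bound $B^{-2}$ follows quickly from the rank-one construction cited in Section 1.2. The substance of the theorem is that components of higher rank cannot improve it. Some condition on $S(F)$ is necessary, since the normal marginal has $B=\infty$ and $\kappa_m=1$. For unbounded symmetric marginals, parts (i) and (iii) show that divergence of the series is exactly the condition for $\kappa_m(F)\to0$.

### 3.3 Symmetric Marginals of Different Types

Using two types of marginals together can cause a loss that neither causes alone.

**Theorem 3.** *Let $\mathcal F$ be a finite family of symmetric marginals, and put $b=\min_{F\in\mathcal F}b_1(F)$. Then*
$$
\liminf_{m\to\infty}\,(\log m)^2\,\kappa_m(\mathcal F)\ge\frac{\pi^2b^2}4.
$$
*The bound is attained when $\mathcal F$ consists of the normal and fair binary distributions. In that case*
$$
\kappa_m(\mathcal F)\sim\frac{\pi}{2(\log m)^2}.
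$$

### 3.4 Asymmetric Marginals and the Single-Copula Benchmark

Mixing can cancel the odd nonlinear terms of (2). The even terms cannot be cancelled, and the first of them determines the rate.

**Theorem 4.** *Let $\mathcal F$ be a finite family of marginals, and put $S=\bigcup_{F\in\mathcal F}S(F)$.*

*(i) If some member of $\mathcal F$ is asymmetric and $d$ is the least even element of $S$, then $\kappa_m(\mathcal F)\asymp m^{-1/d}$.*

*(ii) If some member of $\mathcal F$ is not normal and $d'$ is the least element of $S\setminus\{1\}$, then $\kappa^G_m(\mathcal F)\asymp m^{-1/d'}$.*

Theorems 2 and 4 together settle the dimension-free question for a common marginal. We have $\inf_m\kappa_m(F)>0$ if and only if $F$ is symmetric and is either bounded or satisfies $\sum_{r\in S(F)}1/r<\infty$.

## 4. Illustrative Examples

Table 1 evaluates the results for some familiar marginals. For the fair binary and uniform distributions, (2) equals $(2/\pi)\arcsin\rho$ and $(6/\pi)\arcsin(\rho/2)$, respectively. For a binary marginal with success probability $p$, we have $b_2=b_1\Phi^{-1}(1-p)/\sqrt2$, which vanishes only at $p=1/2$.

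**Table 1.** The attainable fraction as $m\to\infty$.

| Marginals | Single Gaussian copula | Mixture |
|---|---|---|
| Normal | $1$ | $1$ |
| Fair binary | $\asymp m^{-1/3}$ | $1$ |
| Uniform | $\asymp m^{-1/3}$ | $\to1/3$ |
| Binomial, $N$ trials, $p=1/2$ | polynomial decay | $\to1/N$ |
| Normal and fair binary | $\asymp m^{-1/3}$ | $\sim\pi/(2\log^2m)$ |
| Binary, $p\ne1/2$ | $\asymp m^{-1/2}$ | $\asymp m^{-1/2}$ |

For mixed-type responses, the loss already occurs for the exchangeable correlation structure.

**Corollary 1.** *Consider $n$ normal responses and $n$ binary responses with success probability $p\in(0,1)$. Let $b_1$ be the first Hermite coefficient of the binary marginal. For every $n$, some joint distribution has all pairwise correlations equal to $b_1^2$. However, the largest common correlation $\gamma_n$ attainable by a mixture of Gaussian copulas satisfies*
$$
\gamma_n\sim\frac{\pi}{2(\log n)^2}\quad\text{if }p=\tfrac12,\qquad\qquad\gamma_n\asymp n^{-1/2}\quad\text{if }p\ne\tfrac12.
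$$

The gap can also be sizable in low dimensions. For a common marginal, (2) and the Schur product theorem give $\mathbf 1^\top\Psi(\mathbf R)\mathbf 1\ge m\sum_{r\text{ even}}b_r^2$. For a binary marginal with $p\le1/2$, the even part of $q_F$ has variance $(1-2p)/(2-2p)$. Three binary responses with $p=1/3$ therefore have average correlation at least $-3/8$ under every mixture. The indicators of three equally likely categories have correlation $-1/2$.

## 5. Discussion

The benefit of mixing Gaussian copulas depends on the symmetry of the marginals. With symmetric marginals, mixing replaces a polynomial loss by a constant or at most squared-logarithmic one. With unbalanced binary responses, which are typical of health surveys, it leaves the order of the loss unchanged. Comparing fitted and observed residual correlations is therefore a meaningful check of model (1), however many components are used.

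The attainable fraction is a worst-case measure of exact reproduction, or equivalently of the ratio in (3). It does not measure entrywise error, and it does not imply a poor fit to any particular dataset. Three refinements remain open: the speed of convergence in Theorem 2(i), the value of the limit in Theorem 2(iii), and the exact order for a general family of several symmetric marginals.

---

# Supplement to "Attainable Correlations for Gaussian Copula Mixtures with Mixed-Type Marginals"

## S1. Auxiliary Results

Constants $C$ never depend on the dimension. When one marginal $F$ is under discussion, we write $w_r=b_r(F)^2$ and $\psi(\rho)=\sum_rw_r\rho^r$. We use two classical theorems.

**Müntz's theorem** (Borwein and Erdélyi, 1995, Section 4.2). Let $S$ be a set of positive integers. If $\sum_{r\in S}1/r=\infty$, then the span of $\{x^r:r\in S\}$ is uniformly dense in $\{f\in C[0,1]:f(0)=0\}$. If the series converges, then no $x^s$ with $s\in S$ lies in the $L^2[0,1]$-closure of the span of $\{x^r:r\in S\setminus\{s\}\}$.

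**Grothendieck's inequality** (with the constant of Krivine, 1979). Suppose a real matrix satisfies $\sum_{l,j}a_{lj}s_ls'_j\le1$ for all signs $s_l,s'_j$. Then $\sum_{l,j}a_{lj}\langle u_l,z_j\rangle\le1.8$ for all vectors $u_l,z_j$ in the unit ball of a Euclidean space.

The first lemma is the principle behind the rearrangement algorithm (Puccetti and Rüschendorf, 2012).

**Lemma S1.** *Suppose $(X_1,X_2,X_3)$ minimizes $\operatorname{Var}(X_1+X_2+X_3)$ among vectors with the same marginals. Then any two points $x,x'$ of its support satisfy*
$$
(x_1-x_1')(x_2+x_3-x_2'-x_3')\le0,
$$
*and the same holds after permuting the indices.*

*Proof.* Keeping the law of $(X_2,X_3)$ fixed, we may couple $X_1$ with $X_2+X_3$ in any way. By Hoeffding's covariance formula, only the countermonotone coupling minimizes their covariance. Its support is a nonincreasing set. ∎

The next lemma provides the mixtures used in most of our lower bounds.

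**Lemma S2.** *Let $\mathcal F$ be finite. There is $\delta>0$ such that the following hold for all $m$, all $\mathbf F\in\mathcal F^m$, and all $\boldsymbol\Gamma\in\mathcal Q^m$.*

*(a) Every symmetric matrix with unit diagonal and off-diagonal entries in $[-\delta/m,\delta/m]$ belongs to $\mathcal G(\mathbf F)$.*

*(b) If some element of $\mathcal M(\mathbf F)$ is entrywise within $\epsilon>0$ of $\boldsymbol\Gamma^{[c]}$, then $\boldsymbol\Gamma^{[c/(1+m\epsilon/\delta)]}\in\mathcal M(\mathbf F)$.*

*(c) If $T_1,\dots,T_m$ are independent with values in $[-1,1]$, then $\mathcal M(\mathbf F)$ contains the matrix with off-diagonal entries*
$$
\sum_{r\ge1}b_r(F_j)\,b_r(F_k)\,\mathbb E(T_j^r)\,\mathbb E(T_k^r)\,\Gamma_{jk}^r.
$$

*Proof.* Since $\psi_{jk}'(0)>0$, a small $\delta$ gives $|\psi_{jk}^{-1}(x)|\le1/m$ for $|x|\le\delta/m$. The resulting latent matrix is diagonally dominant, which proves (a).

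For (b), write the given element as $\boldsymbol\Gamma^{[c]}+\mathbf E$ and put $x=m\epsilon/\delta$. By (a), $\mathbf I-\mathbf E/x\in\mathcal G$. Average these two matrices with weights $1/(1+x)$ and $x/(1+x)$.

For (c), put $\mathbf D=\operatorname{diag}(T_1,\dots,T_m)$ and $\mathbf R=\mathbf D\boldsymbol\Gamma\mathbf D+\mathbf I-\mathbf D^2\in\mathcal Q^m$, and take expectations in (2). ∎

**Lemma S3.** *Let $S$ be a set of odd positive integers with $\sum_{r\in S}1/r<\infty$, and let $s\in S$. There is a random variable $T\in[-1,1]$ with $\mathbb E(T^s)>0$ and $\mathbb E(T^r)=0$ for all $r\in S\setminus\{s\}$.*

*Proof.* By Müntz's theorem, there is $f\in L^2[0,1]$ with $\int x^sf>0$ and $\int x^rf=0$ for the other $r\in S$. Normalize it so that $\int|f|=1$, draw $U$ from the density $|f|$, and set $T=U\operatorname{sign}f(U)$. ∎

When all odd powers matter, we cancel them approximately. The construction uses the nodes and weights of the classical interpolation formula behind Bernstein's inequality (Boas, 1954, Chapter 11).

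**Lemma S4.** *For every $\lambda>0$, there is a random variable $T\in[-1,1]$ such that, for all odd $r$,*
$$
\left|\mathbb E(T^r)-\frac{\mathbb 1(r=1)}\lambda\right|\le\frac{8r}{\pi\lambda}\,e^{-\pi\lambda/4}.
$$

*Proof.* Let $U=(-1)^j(2j+1)\pi/(2\lambda)$ with probability $8/\{\pi^2(2j+1)^2\}$ for $j\ge0$. The Fourier series of the triangular wave gives $\mathbb E\sin(\omega U)=\omega/\lambda$ for $|\omega|\le\lambda$.

Set $T=\tanh U$ and $g=\tanh^r$, and let $G(\omega)=\int g'(u)e^{-i\omega u}du$. On the lines $\operatorname{Im}u=\pm\pi/4$ we have $|\tanh u|=1$ and $\int|\operatorname{sech}^2u|\,|du|=\pi$. Shifting the contour to these lines gives $|G(\omega)|\le\pi re^{-\pi|\omega|/4}$.

Since $g$ is odd, Fourier inversion yields
$$
g(u)=\frac1{2\pi}\int G(\omega)\frac{\sin\omega u}\omega\,d\omega,\qquad g'(0)=\frac1{2\pi}\int G(\omega)\,d\omega.
$$
Fubini's theorem applies because $\mathbb E\log(2+|U|)<\infty$. In $\mathbb Eg(U)-g'(0)/\lambda$, the frequencies $|\omega|\le\lambda$ cancel. Hence
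$$
\left|\mathbb Eg(U)-\frac{g'(0)}\lambda\right|\le\frac1{2\pi}\int_{|\omega|>\lambda}\frac2\lambda\,|G(\omega)|\,d\omega\le\frac{8r}{\pi\lambda}e^{-\pi\lambda/4}.\qquad∎
$$

The last lemma is the main step toward Theorem 2. For a unit vector $v$ in a Euclidean space, let $\xi(v)=(\sqrt{w_r}\,v^{\otimes r})_{r\ge1}$. This is a unit vector in a Hilbert space, and $\langle\xi(v),\xi(v')\rangle=\psi(\langle v,v'\rangle)$. For a finitely supported signed measure $\nu$ on the sphere, write $\xi(\nu)=\int\xi\,d\nu$.

**Lemma S5.** *Let $F$ be symmetric with $\sum_{r\in S(F)}1/r=\infty$, and let $\ell\ge1$. There is $\epsilon_0>0$ with the following property. Let $\nu_1,\dots,\nu_\ell$ and $\mu_s$, $s\in\{\pm1\}^\ell$, be finitely supported probability measures on a unit sphere of any dimension. If*
$$
\Big\|\xi(\mu_s)-\sum_{l=1}^\ell s_l\,\xi(\nu_l)\Big\|\le\epsilon_0\quad\text{for all }s,
$$
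*then $\sum_{l=1}^\ell\|\xi(\nu_l)\|\le2$.*

*Proof.* Suppose not. Then there is a sequence of such systems with $\sum_l\|\xi(\nu_l)\|>2$ and $\|\xi(\Delta_s)\|\to0$ for all $s$, where $\Delta_s=\mu_s-\sum_ls_l\nu_l$. Define
$$
L_s(f)=\iint f(\langle v,v'\rangle)\,d\Delta_s(v)\,d\Delta_s(v'),\qquad f\in C[-1,1].
$$
We have $|L_s(f)|\le(\ell+1)^2\|f\|_\infty$. Moreover, $L_s(\rho^r)=\|\int v^{\otimes r}d\Delta_s\|^2\ge0$ and $\sum_rw_rL_s(\rho^r)=\|\xi(\Delta_s)\|^2\to0$. Thus $L_s(\rho^r)\to0$ for each $r\in S(F)$. By Müntz's theorem, $L_s(f)\to0$ for every continuous odd $f$. Taking $f=\psi^p$ gives
$$
\Big\|\int\xi(v)^{\otimes p}\,d\Delta_s(v)\Big\|\to0\qquad\text{for every odd }p.\tag{S1}
$$

For each system, choose a linear contraction $P$ into $\mathbb R^\ell$ that is isometric on the span of $\xi(\nu_1),\dots,\xi(\nu_\ell)$. Push all the measures forward under $P\circ\xi$ to the unit ball of $\mathbb R^\ell$. Along a subsequence they converge weakly to probability measures $\bar\nu_l$ and $\bar\mu_s$, and
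$$
\sum_l\Big\|\int z\,d\bar\nu_l(z)\Big\|\ge2.\tag{S2}
$$

Since $P^{\otimes p}$ is a contraction, (S1) shows that all moments of odd total degree of $\bar\mu_s-\sum_ls_l\bar\nu_l$ vanish. Write $\nu^o(A)=\{\nu(A)-\nu(-A)\}/2$ for the odd part of a measure. A signed measure on the ball is determined by its moments, so $\sum_ls_l\bar\nu_l^o=\bar\mu_s^o$. The right side has total variation at most one.

Now partition the ball into finitely many Borel cells $A_j$ and choose $z_j\in A_j$. The matrix $a_{lj}=\bar\nu_l^o(A_j)$ satisfies the hypothesis of Grothendieck's inequality, so $\sum_l\|\sum_ja_{lj}z_j\|\le1.8$. As the cell diameters tend to zero, $\sum_ja_{lj}z_j\to\int z\,d\bar\nu_l^o=\int z\,d\bar\nu_l$. This contradicts (S2). ∎

## S2. Proofs

### Proof of Proposition 1

Identify a correlation matrix with its vector of entries above the diagonal, and fix $t_0$. By Lemma S2(a), $\mathbf I$ is an interior point of $\mathcal M(\mathbf F_{t_0})$. Since $c<\kappa(\mathbf F_{t_0})$, so is $\boldsymbol\Gamma(t_0)^{[c]}$. It is therefore interior to the convex hull of finitely many $\Psi_{t_0}(\mathbf R_h)$. By continuity, the $\mathbf R_h$ may be taken positive definite.

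Let $\mathbf A_t$ have columns $(1,\Psi_t(\mathbf R_h))$, and put $\mathbf y_t=(1,\boldsymbol\Gamma(t)^{[c]})$. Both are continuous in $t$. The matrix $\mathbf A_{t_0}$ has full row rank, and $\mathbf A_{t_0}\boldsymbol\pi^0=\mathbf y_{t_0}$ for some strictly positive $\boldsymbol\pi^0$. Near $t_0$, the vector
$$
\boldsymbol\pi(t)=\boldsymbol\pi^0+\mathbf A_t^\top(\mathbf A_t\mathbf A_t^\top)^{-1}(\mathbf y_t-\mathbf A_t\boldsymbol\pi^0)
$$
is continuous and positive, and it solves $\mathbf A_t\boldsymbol\pi(t)=\mathbf y_t$. A finite partition of unity on $\mathcal T$ combines these local solutions. ∎

### Proof of Theorem 1

For normal marginals, $\Psi$ is the identity. For fair binary marginals, a feasible matrix is $\mathbb E(\mathbf Y\mathbf Y^\top)$ with $\mathbf Y\in\{\pm1\}^m$, and $\Psi(\mathbf Y\mathbf Y^\top)=\mathbf Y\mathbf Y^\top$. This proves sufficiency.

The equality $\mathcal M=\mathcal A$ passes to every triple of marginals, because a coupling of the triple extends by independent coordinates. For necessity it therefore suffices to take $m=3$. Assume that $\mathcal M=\mathcal A$ and that the marginals are not all normal. For $\boldsymbol\alpha\in\mathbb R^3$, consider the problem
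$$
\text{minimize }\operatorname{Var}(\alpha_1Y_1+\alpha_2Y_2+\alpha_3Y_3)\quad\text{subject to }Y_k\sim F_k.\tag{S3}
$$
The objective is linear in the correlation matrix, so some single Gaussian copula is optimal.

**Step 1: A rank-one Gaussian copula is always optimal.** Call $\boldsymbol\alpha$ generic if its entries are nonzero and no ratio $|\alpha_j/\alpha_k|$ with $j\ne k$ equals one or the ratio of a jump of $q_k$ to a jump of $q_j$. Generic vectors are dense. Fix one, and let $X_k=\alpha_kq_k(Z_k)$ be an optimal Gaussian coupling.

Suppose that some coordinate, say $Z_1$, is outside the span of the other two. Then the support of $(X_1,X_2+X_3)$ is a product set. Since $X_1$ is nondegenerate, Lemma S1 forces $X_2+X_3$ to be constant. This gives $|\alpha_2|=|\alpha_3|$, which is excluded.

Hence, if the rank is not one, it is two and $\sum_k\lambda_kZ_k=0$ with every $\lambda_k\ne0$. The vector with entries $W_k=\lambda_kZ_k$ has full support in the plane $\sum_kW_k=0$. Write $X_k=f_k(W_k)$ with $f_k$ monotone, and let $\tau_k=|df_k|$. At any point of the plane where all three $f_k$ are continuous, their values form a point in the support of $\mathbf X$.

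Fix $a\in\operatorname{supp}\tau_1$. The increment of $f_1$ across any interval with $a$ in its interior is nonzero and has a fixed sign. By Lemma S1, the difference
$$
\{f_2(x)+f_3(y)\}-\{f_2(x')+f_3(y')\}
$$
has a fixed weak sign at such continuity points whenever $x+y>-a>x'+y'$. Take two points of the line $x+y=-a$ at which $f_2$ and $f_3$ are continuous. Approach them from opposite sides, first in one order and then in the other. It follows that $f_2(x)+f_3(-a-x)$ is constant outside a countable set. Thus
$$
\tau_3\text{ is the image of }\tau_2\text{ under }x\mapsto-a-x,\quad\text{for every }a\in\operatorname{supp}\tau_1.\tag{S4}
$$
The same holds for every permutation of the indices.

By (S4), an atom of one $\tau_k$ produces an atom of equal mass in the others, which genericity excludes. So $\tau_1$ is atomless, and its support contains distinct points $a,a'$ arbitrarily close together. Composing the two reflections in (S4) shows that $\tau_2$ is invariant under translation by $a-a'$. Its group of periods is closed and contains arbitrarily small nonzero elements, so $\tau_2$ is a multiple of Lebesgue measure. The same applies to $\tau_1$ and $\tau_3$. All three marginals are then normal, a contradiction.

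A rank-one copula is therefore optimal for generic $\boldsymbol\alpha$. The value of (S3) and its minimum over the four rank-one copulas are both continuous in $\boldsymbol\alpha$, so they agree for every $\boldsymbol\alpha$.

**Step 2: The marginals have at most three support points.** Choose $\alpha_k>0$ such that
$$
\alpha_j\alpha_k\{\psi_{jk}(1)-\psi_{jk}(-1)\}=1\qquad\text{for all three pairs.}
$$
For arbitrary signs $\sigma_k$, define the nondecreasing functions $g_k(z)=\sigma_k\alpha_kq_k(\sigma_kz)$. In (S3) with coefficients $\sigma_k\alpha_k$, the rank-one couplings are $X_k=g_k(s_kZ)$ with $s\in\{\pm1\}^3$. By the choice of $\boldsymbol\alpha$, their objective values equal a constant minus $2\,\#\{j<k:s_j\ne s_k\}$. By Step 1, every nonconstant $s$ is optimal. Hence the equal mixture of the couplings $s=(1,-1,-1)$ and $s=(1,1,-1)$ is optimal too.

Now put $\tau_k=\alpha_k\,dq_k$, and suppose that $a\in\operatorname{supp}\tau_1$ has $u=|a|>0$. Take $\sigma_1=\operatorname{sign}a$. Let $0<z<u<z'$, where $\pm z$ and $\pm z'$ are continuity points of all the $g_k$. The support of the optimal mixture contains
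$$
(g_1(z),g_2(-z),g_3(-z))\qquad\text{and}\qquad(g_1(z'),g_2(z'),g_3(-z')),
$$
and $g_1(z)<g_1(z')$. Lemma S1 gives $g_3(-z)-g_3(-z')\ge g_2(z')-g_2(-z)$. Letting $z\uparrow u$ and $z'\downarrow u$, we obtain
$$
\tau_3(\{-\sigma_3u\})\ge\tau_2((-u,u))+\tau_2(\{\sigma_2u\}).
$$
This holds for all signs $\sigma_2,\sigma_3$, and also with the indices 2 and 3 exchanged. Therefore the four masses $\tau_2(\{\pm u\})$ and $\tau_3(\{\pm u\})$ are equal, and both measures vanish on $(-u,u)$.

Permuting the indices shows that $|a|\le|a'|$ whenever $a\in\operatorname{supp}\tau_j$, $a'\in\operatorname{supp}\tau_k$, and $j\ne k$. So all three supports lie in $\{-u,u\}$ for a common $u\ge0$. If $u=0$, the marginals are fair binary. If $u>0$, each $\tau_k$ has equal masses at $\pm u$. The marginals are then one and the same symmetric law with three atoms $-v,0,v$.

**Step 3: The three-point law is impossible.** Take $\boldsymbol\alpha=(1,1,1)$. Every rank-one coupling has objective value at least one. Consider instead the following coupling. With a small probability $\epsilon$, let $\mathbf Y$ be a uniformly random permutation of $(-v,0,v)$. Otherwise let $\mathbf Y=(W,W,-W)$, where $W$ has the symmetric law on $\{-v,0,v\}$ that restores the marginals. The objective value is $(1-\epsilon)\mathbb EW^2=1-2\epsilon v^2/3<1$, contradicting Step 1. ∎

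### Proof of Theorem 2

**Lower bound in (i).** Assume $B<\infty$, and let $\mathbf Y$ have marginals $F$ and correlation matrix $\boldsymbol\Gamma$. Given $\mathbf Y$, draw independent signs $s_k$ with means $Y_k/B$, and put $\mathbf R=\mathbf s\mathbf s^\top$. Symmetry gives $\psi(\pm1)=\pm1$, so $\mathbb E\Psi(\mathbf R)=\boldsymbol\Gamma^{[1/B^2]}$.

**Upper bound in (i).** Let $c=\lim_m\kappa_m(F)$. Fix $0<\beta<B$ and put $\eta=\Pr(|Y|\ge\beta)>0$. Fix a large integer $N$ and set $\ell=\lfloor\eta N\rfloor$. A *type* is a nonzero vector $s\in\{0,\pm1\}^N$ with at most $\ell$ nonzero entries. We construct many copies of one response for each type. Replication makes the diagonal negligible, a device familiar from the study of Grothendieck constants of complete graphs (Alon et al., 2006).

Let $(L,\sigma)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$. For each type $s$ there is a variable $Y_s\sim F$ with
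$$
\mathbb E(Y_s\mid L,\sigma)=\beta\sigma s_L.
$$
To construct it, note that $\Pr(s_L\ne0)\le\eta$. On the event $s_L\ne0$, draw $|Y_s|$ from the law of $|Y|$ given $|Y|\ge\beta$, and attach a sign with conditional mean $\beta\sigma s_L/|Y_s|$. Off this event, draw $|Y_s|$ from the remaining part of the law of $|Y|$, and attach a fair sign. Averaging over $\sigma$ makes the sign fair given $|Y_s|$, so $Y_s\sim F$.

Take $n$ copies of each $Y_s$, all conditionally independent given $(L,\sigma)$. In their correlation matrix $\boldsymbol\Gamma$, two distinct responses of types $s$ and $s'$ have correlation $\beta^2\langle s,s'\rangle/N$. By the definition of $c$, we have $\boldsymbol\Gamma^{[c]}=\mathbb E\Psi(\mathbf R)$ for a random $\mathbf R$ taking finitely many values. Represent $\mathbf R$ as a Gram matrix of unit vectors, and let $\mu_s$ be the empirical measure of the $n$ vectors of type $s$. As $n\to\infty$,
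$$
\mathbb E\langle\xi(\mu_s),\xi(\mu_{s'})\rangle\to c\beta^2\langle s,s'\rangle/N.
$$

Let $e_1,\dots,e_N$ be the coordinate vectors, and put $a_l=\|\xi(\mu_{e_l})\|\le1$. Since the limit above is bilinear in $(s,s')$,
$$
\mathbb E\sum_{l=1}^Na_l^2\to c\beta^2,\qquad\mathbb E\Big\|\xi(\mu_s)-\sum_{l=1}^Ns_l\,\xi(\mu_{e_l})\Big\|^2\to0.\tag{S5}
$$
Fix $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ from Lemma S5. There are finitely many types. Hence, with probability tending to one, all the norms in the second expression of (S5) are at most $\epsilon$.

On that event, let $J$ index the $\ell$ largest $a_l$. Averaging over the types with support $J$ gives
$$
\sum_{l\in J}a_l^2=2^{-\ell}\sum_{s:\,\operatorname{supp}s=J}\Big\|\sum_{l\in J}s_l\,\xi(\mu_{e_l})\Big\|^2\le(1+\epsilon)^2.
$$
Lemma S5 gives $\sum_{l\in J}a_l\le2$, so $a_l\le2/\ell$ for $l\notin J$. Thus $\sum_la_l^2\le(1+\epsilon)^2+4N/\ell^2$ on the event, while $\sum_la_l^2\le N$ always. Letting $n\to\infty$ in (S5) and then $\epsilon\to0$ yields
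$$
c\beta^2\le1+4N/\lfloor\eta N\rfloor^2.
$$
Finally, let $N\to\infty$ and $\beta\uparrow B$ to obtain $c\le B^{-2}$.

**Part (ii).** Suppose that $|q_F(z)|\le C(1+|z|^D)$ and that the series converges. The entire function
$$
G(x)=\mathbb E\,q_F(Z+x)=\sum_rb_r\frac{x^r}{\sqrt{r!}}
$$
is $O(1+|x|^D)$ on the real line. For $s\in S(F)$, the variable $T$ of Lemma S3 gives $\mathbb EG(xT)=b_s\mathbb E(T^s)x^s/\sqrt{s!}$. Hence $s\le D$, and $q_F$ is a polynomial. A bounded nonconstant function is not a polynomial, so both claims follow.

**Part (iii).** Take $T$ from Lemma S3 with $S=S(F)$ and $s=1$. Applying Lemma S2(c) to independent copies of $T$ gives $\kappa_m(F)\ge b_1^2(\mathbb ET)^2>0$ for all $m$. ∎

### Proof of Theorem 3

**Lower bound.** Let $\boldsymbol\Gamma\in\mathcal Q^m$ be arbitrary, with $m$ large. Put $\lambda=(2/\pi)\log(m\log m)$ and $\theta=1-1/\lambda$, and take $T$ from Lemma S4. Since $r\theta^r\le\lambda/e$ and $8<\pi e$, we have $|\mathbb E(\theta T)^r|\le e^{-\pi\lambda/4}$ for odd $r\ge3$.

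Apply Lemma S2(c) with $T_k$ distributed as $b\theta T/b_1(F_k)$. The term $r=1$ equals $c\,\Gamma_{jk}$, where $c=b^2\theta^2(\mathbb ET)^2\sim b^2/\lambda^2$. Even terms vanish by symmetry. By the Cauchy–Schwarz inequality, the remaining terms total at most $e^{-\pi\lambda/2}=1/(m\log m)$ in absolute value. Lemma S2(b) removes this error at the cost of a factor $1-o(1)$. Since $\lambda\sim(2/\pi)\log m$, the lower bound follows. For the normal and fair binary family, $b^2=2/\pi$.

**Upper bound.** Consider $n$ binary and $n$ normal responses, and fix $a>0$. Suppose that a mixture has correlation $\gamma$ between any two binary responses, $a\gamma$ between the two groups, and $a^2\gamma$ between any two normal responses. Let $\bar Y$ and $\bar Y'$ be the binary and normal group averages. Then
$$
\operatorname{Var}(\bar Y-\bar Y'/a)\le(1+a^{-2})/n.
$$

Given $\mathbf R$, let $v_1,\dots,v_n$ be the Gram vectors of the binary responses. With $w_r$ referring to the binary marginal, define
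$$
M_r=\frac1n\sum_{k=1}^nv_k^{\otimes r},\qquad V=\sum_{r\ge2}w_r\|M_r\|^2.
$$
The normal responses have no Hermite terms of degree above one, and terms of different degrees are orthogonal. The conditional variance of $\bar Y-\bar Y'/a$ is therefore at least $V$. Consequently,
$$
\mathbb EV\le C/n,\qquad\gamma\le\operatorname{Var}(\bar Y)=w_1\mathbb E\|M_1\|^2+\mathbb EV.\tag{S6}
$$
So far the success probability has been arbitrary.

For the fair binary marginal, $w_1=2/\pi$ and $w_r\ge r^{-3/2}/C$ for odd $r$. Put $\lambda=(2/\pi)\log(n/\log^2n)$ and $\theta=1-1/\lambda$, and consider
$$
f(x)=\sin(\lambda\operatorname{artanh}x)=\lambda x+\sum_{r\ge3\text{ odd}}f_rx^r.
$$
This function is bounded by one on $(-1,1)$. It is bounded by $e^{\pi\lambda/4}$ on the unit disc, where $|\operatorname{Im}\operatorname{artanh}x|<\pi/4$. Parseval's identity gives $\sum_rf_r^2\le e^{\pi\lambda/2}$.

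Choose a unit vector $u$ with $\langle M_1,u\rangle=\|M_1\|$, and average the inequalities $f(\theta\langle v_k,u\rangle)\le1$ over $k$. Using the Cauchy–Schwarz inequality and $\sup_rr^{3/4}\theta^r\le C\lambda^{3/4}$, we get
$$
\theta\lambda\|M_1\|\le1+\sum_{r\ge3\text{ odd}}|f_r|\,\theta^r\|M_r\|\le1+C\lambda^{3/4}e^{\pi\lambda/4}\sqrt V.
$$
By (S6), the last term has $L^2$ norm $O(\lambda^{3/4}/\log n)=o(1)$. Substituting back into (S6) gives
$$
\gamma\le\{1+o(1)\}\frac{2}{\pi\lambda^2}=\{1+o(1)\}\frac\pi{2(\log n)^2}.\tag{S7}
$$

Now let every binary response equal one fair sign $\sigma$, and let the normal responses be $\sigma|Z_k|$ with independent standard normal $Z_k$. If $\boldsymbol\Gamma$ is their correlation matrix, then $\boldsymbol\Gamma^{[c]}$ has the form above with $\gamma=c$ and $a=\sqrt{2/\pi}$. Thus (S7) bounds $\kappa_{2n}(\mathcal F)$, and monotonicity covers odd dimensions. ∎

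### Proof of Theorem 4

Both fractions are positive by Lemma S2(a), so it suffices to consider large $m$.

**Lower bound in (i).** Let $\boldsymbol\Gamma\in\mathcal Q^m$ and $c=m^{-1/d}$. Take $T$ from Lemma S3 for the set $\{1,3,\dots,d-1\}$ and $s=1$. Apply Lemma S2(c) with $T_k$ distributed as $\sqrt c\,T/\{b_1(F_k)\mathbb ET\}$, so that $|T_k|\le C\sqrt c\le1$.

The term $r=1$ equals $c\,\Gamma_{jk}$. For $1<r<d$, odd terms vanish by the choice of $T$, and even terms vanish by the definition of $d$. The remainder is $O(c^d)=O(1/m)$. Lemma S2(b) removes it at the cost of a constant factor.

**Upper bound in (i).** Give every response a marginal $F\in\mathcal F$ with $w_d>0$. As in Skorokhod's embedding, $F$ is a mixture of centered laws on two points $U\le0\le V$ (Kallenberg, 2002, Chapter 14). Let $Y\sim F$ be generated in this way, and put $D=V-U$. Choose $K$ so that the event $A=\{0<D\le K\}$ has $\gamma=\mathbb E(Y^2;A)>0$.

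Use one pair $(U,V)$ for all responses. Off $A$, draw $Y_1,\dots,Y_m$ independently from the two-point law. On $A$, draw a uniform $\Theta\in[0,1)$. Set $Y_k=V$ if the fractional part of $\Theta+k/m$ is less than $|U|/D$, and $Y_k=U$ otherwise.

Each $Y_k$ has law $F$. On $A$ we have $|\sum_kY_k|\le K$, and $Y_j\ne Y_k$ with conditional probability at most $2|j-k|/m$. The correlation matrix therefore satisfies
$$
\mathbf 1^\top\boldsymbol\Gamma\mathbf 1\le m+K^2,\qquad\Gamma_{jk}=\gamma-\tfrac12\mathbb E\{(Y_j-Y_k)^2;A\}\ge\gamma-\frac{K^2|j-k|}m\quad(j\ne k).
$$
In particular, at least $m^2/C$ pairs have $\Gamma_{jk}\ge\gamma/2$.

Suppose $\boldsymbol\Gamma^{[c]}=\mathbb E\Psi(\mathbf R)$. For each such pair, $c\gamma/2\le\mathbb E|R_{jk}|\le\{\mathbb E(R_{jk}^d)\}^{1/d}$. Every entrywise power of $\mathbf R$ is positive semidefinite and $d$ is even, so
$$
m+K^2\ge\mathbf 1^\top\boldsymbol\Gamma^{[c]}\mathbf 1\ge w_d\sum_{j,k}\mathbb E(R_{jk}^d)\ge\frac{w_dm^2}C\Big(\frac{c\gamma}2\Big)^d.
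$$
Hence $c=O(m^{-1/d})$.

**Part (ii).** Near zero, $\psi_{jk}^{-1}(x)=x/\{b_1(F_j)b_1(F_k)\}+O(|x|^{d'})$. Put $\mathbf D=\operatorname{diag}\{1/b_1(F_k)\}$. The latent matrix needed for $\boldsymbol\Gamma^{[c]}$ is $c\mathbf D\boldsymbol\Gamma\mathbf D+\mathbf I-c\mathbf D^2$ plus a matrix of operator norm $O(mc^{d'})$. It is positive definite when $c$ is a small multiple of $m^{-1/d'}$. This proves the lower bound.

For the upper bound, choose $F\in\mathcal F$ with $w_{d'}>0$, and let $Y,Y'\sim F$ be independent. Take $(Y,Y,Y',Y')$ or $(Y,Y',Y',Y)$ with equal probabilities, and repeat each coordinate $n=\lfloor m/4\rfloor$ times. The correlations are $1$ within a block, $1/2$ between cyclically adjacent blocks, and $0$ between opposite blocks.

The only possible latent matrix for $\boldsymbol\Gamma^{[c]}$ is obtained by applying $\psi^{-1}$ to its off-diagonal entries. The vector whose sign alternates across blocks is an eigenvector of this matrix, with eigenvalue $1+(n-1)\psi^{-1}(c)-2n\psi^{-1}(c/2)$. Nonnegativity requires
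$$
\frac1n\ge2\psi^{-1}(c/2)-\psi^{-1}(c)=(1-2^{1-d'})\frac{w_{d'}}{w_1^{d'+1}}\,c^{d'}+O(c^{d'+1}).
$$
For large $n$, this fails when $c$ is a sufficiently large multiple of $n^{-1/d'}$. The admissible values of $c$ form an interval containing zero, so the upper bound follows. ∎

### Proof of Corollary 1

Let $F$ be the binary marginal and $Y=q_F(Z)$. Since $Y$ takes two values, $\mathbb E(Z\mid Y)=b_1Y$. Generate all responses independently given $Y$. Draw each normal response from the law of $Z$ given $Y$. Let each binary response equal $Y$ with probability $b_1$, and a fresh draw from $F$ otherwise. Every response has conditional mean $b_1Y$, so every pair has correlation $b_1^2$.

The lower bounds in Theorems 3 and 4(i) were proved for all $\boldsymbol\Gamma\in\mathcal Q^m$. Taking $\boldsymbol\Gamma=\mathbf 1\mathbf 1^\top$ gives both lower bounds on $\gamma_n$.

For $p=1/2$, the upper bound is (S7) with $a=1$. For $p\ne1/2$, we have $w_2>0$. With $u$ as in the proof of Theorem 3, Jensen's inequality gives
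$$
\|M_1\|^2\le\langle M_2,u\otimes u\rangle\le\|M_2\|\le\sqrt{V/w_2}.
$$
Then (S6) yields $\gamma_n=O(n^{-1/2})$. ∎
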